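# The computational price of robustness in partially linear additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline $MM$-estimators protect partially linear additive models against outliers, but the subsampling used to compute them takes time exponential in the number of knots. We ask whether any estimator gives the same protection faster. Suppose that the $p$ components have smoothness $r$, the error scale is $\sigma$, the slope is identified by a small-ball condition, and a fixed fraction $\alpha$ of the data, small enough to keep it identified, is contaminated. For every $p$, the $MM$-estimator has slope error and quantile prediction error $O(\sigma+n^{-r})$. The worst-case error attainable in polynomial time depends on $p$. For $p=1$ nothing is lost. For $p\ge3$, subsampling attains $O(\sigma+(\log n)^{-r})$. Under the randomized exponential time hypothesis and a mild restriction on the small-ball constants, no polynomial-time additive fit improves the exponent $r$, even when $\sigma=0$ and $\alpha$ is arbitrarily small. For the slope alone, the best exponent is $r$ if $p\ge4$ and lies between $r$ and $2r$ if $p=3$. For $p=2$, a spectral method attains an exponent of order $\alpha^{-1/3}$. In that case, for a small enough small-ball radius, the Unique Games Conjecture excludes every polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

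## 1 Introduction

Additive structure is a standard remedy for the curse of dimensionality. Stone (1985) showed that a sum of univariate functions can be estimated at the univariate rate, and a single least squares spline fit suffices. The partially linear additive model also includes a covariate with a linear effect:

$$Y=m(Z,\mathbf X)+\sigma\varepsilon=\beta Z+\sum_{j=1}^p\eta_j(X_j)+\sigma\varepsilon .\tag{1}$$

Least squares fails when the sample contains outliers. Robust alternatives for partially linear models were given by He and Shi (1996) and Bianco and Boente (2004). For model (1), Boente and Martínez (2021) combined $B$-splines with the $MM$-estimators of Yohai (1987), and Boente and Martínez (2024) and Martínez (2025) added variable selection.

These $MM$-estimators minimize a nonconvex criterion in a growing number of coefficients. In practice the search starts from random subsamples (Rousseeuw, 1984; Salibián-Barrera and Yohai, 2006). The number of subsamples needed to find one without outliers is exponential in the number of coefficients, a difficulty stressed by Hawkins and Olive (2002). It is therefore unclear whether robustness and the benefit of additivity can be obtained together by a feasible method.

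We answer this question in the worst case over designs. Under assumptions C1–C4 below, with a contaminated fraction $\alpha$, the $MM$-estimator has error $O(\sigma+n^{-r})$ for all $p$. For polynomial-time estimators there are three regimes.

| Components | Attainable in polynomial time | Not attainable for any $\gamma>0$, even if $\sigma=0$ |
|---|---|---|
| $p=1$ | $\sigma+n^{-r}$ | |
| $p=2$ | $\sigma+(\log n)^{-c\alpha^{-1/3}}$ | $n^{-\gamma}$ |
| $p\ge3$ | $\sigma+(\log n)^{-r}$ | $(\log n)^{-r-\gamma}$ |

The table refers to a quantile of the prediction error of an additive fit. Its last column rests on standard complexity hypotheses and on restrictions on the constants in C3, all stated in Section 4. The last row says that, for $p\ge3$, polynomial time allows the robust use of only about $\log n$ knots, so subsampling is essentially optimal. When $p\ge4$, the same is true if only the number $\beta$ is wanted. These bounds cover all estimators, equivariant or not, and the number of covariates stays fixed.

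Earlier hardness results are of a different kind. Bernholt (2006) showed that several particular robust estimators are hard to compute. Hardt and Moitra (2013) and Hopkins and Li (2019) treated subspace recovery and mean estimation in growing dimension, under small-set expansion hypotheses. For high-dimensional linear regression, Diakonikolas *et al.* (2019, 2026) and Adil *et al.* (2026) gave lower bounds against statistical query or low-degree algorithms. Work on contaminated nonparametric regression, such as Du *et al.* (2018), concerns statistical rates. We know of no earlier computational lower bound for robust estimation in model (1).

Our lower bounds build on the tests for linear equations of Håstad (2001), Guruswami and Raghavendra (2009) and O'Donnell *et al.* (2011). Those results show that a good fit is hard to find. The additional step here is to show that a single, well identified coefficient is hard to estimate. Our algorithm for $p=2$ adapts the method of Arora *et al.* (2015) to real-valued noisy data.

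Section 2 describes the setting and the estimators. Section 3 gives the attainable rates and Section 4 the lower bounds. Section 5 contains final comments, and the proofs are in the Appendix.

## 2 The robust estimators

### 2.1 Preliminaries

Fix $p\ge1$, $r>0$ and $\alpha,\delta,\tau\in(0,1)$, and put $\ell=\lceil r\rceil$. Let $\mathcal H_r$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell-1$ are bounded by 1, the last being Hölder continuous with exponent $r-\ell+1$ and constant 1. The intercept is absorbed in the components. Let $P$ be the law of $(Y,Z,\mathbf X)$ in (1).

**C1** $\varepsilon$ is standard normal and independent of $(Z,\mathbf X)$, and $0\le\sigma\le1$.

**C2** $|\beta|\le1$, $|Z|\le1$, $\mathbf X\in[0,1]^p$, and $\eta_j\in\mathcal H_r$ for all $j$.

**C3** $P\big(|Z-\sum_jg_j(X_j)|\le\tau\big)\le\delta$ for all measurable $g_1,\dots,g_p$.

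**C4** The observations are i.i.d. from a law $Q$ on $\mathbb R^2\times[0,1]^p$ at total variation distance at most $\alpha$ from $P$, and $2\alpha+\delta<1$.

We write $\mathcal M(\sigma)$ for the set of pairs $(P,Q)$ satisfying C1–C4. Constants $c,C$ may depend on the fixed parameters and the loss functions, but not on $n$, $\sigma$ or $(P,Q)$.

**Remark 2.1.** Assumption C3 says that $Z$ is not close to an additive function of $\mathbf X$. It is a quantitative version, for the slope only, of assumption C7 of Boente and Martínez (2021). It holds whenever $\tau\le\delta$ if $Z$ is uniform on $[-1,1]$ and independent of $\mathbf X$. Assumption C4 allows both vertical outliers and leverage points. Our upper bounds use the error law only through a quantile, so they extend to any fixed error law, with or without moments.

A *fit* is a function $f(z,\mathbf x)=bz+\sum_jg_j(x_j)$. Outliers can conceal a region of probability $\alpha$, so we measure its error by a quantile:

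$$D(f)=\inf\{t\ge0:\ P(|f-m|\le t)>\delta\}.$$

For $\delta=1/2$ this is the median absolute prediction error. Dividing $f-m$ by $b-\beta$ and using C3 gives

$$|b-\beta|\le D(f)/\tau.\tag{2}$$

Running times refer to randomized Turing machines that read binary digits of the observations. A fit is returned as a number $b$ and deterministic programs for the $g_j$, which obey the same time bound. Our algorithms clip the data to $[-n,n]$ and keep $n$ binary places. This affects only constants, and we suppress it in the notation.

### 2.2 $MM$-estimators computed by subsampling

Let $\mathcal F_k$ be the space of fits whose components are polynomials of degree less than $\ell$ on each of $k$ equal intervals. Let $\mathcal S_k\subset\mathcal F_k$ be the subspace in which they are splines of order $\ell$. Take bisquare losses $\rho_1\le\rho_0$ with supremum 1, and a constant $\nu\in(\alpha,1-\alpha-\delta)$. The usual choice $\nu=1/2$ is allowed when $\alpha+\delta<1/2$. Write $r_i(f)=Y_i-f(Z_i,\mathbf X_i)$, and let $s_n(f)$ be the smallest power of two $s\ge k^{-r}$ such that

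$$\frac1n\sum_{i=1}^n\rho_0\big(r_i(f)/s\big)\le\nu .$$

With $C_1$ a large integer, the estimator is computed as follows.

1. Draw $n2^{C_1k+1}$ subsamples of size $C_1k$ with replacement. Fit each by least squares over $\mathcal S_k$.
2. Keep a candidate $\tilde f$ with the smallest scale, and set $\hat\sigma=s_n(\tilde f)$.
3. Return any $\hat f\in\mathcal S_k$ with $\sum_i\rho_1(r_i(\hat f)/\hat\sigma)\le\sum_i\rho_1(r_i(\tilde f)/\hat\sigma)$, for example the result of finitely many reweighting steps.

We denote the slope of a fit $\hat f$ by $\hat\beta$.

## 3 Rates of convergence

The estimators in this section do not need to know $\sigma$. All statements are uniform over $\mathcal M(\sigma)$ and $\sigma\in[0,1]$.

**Theorem 3.1.** *Assume C1–C4 and $1\le k\le cn$. The estimator of Section 2.2 is computed in time $2^{O(k)}n^{O(1)}$. With probability at least $1-Ce^{-cn}$, it satisfies*

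$$|\hat\beta-\beta|+D(\hat f)\le C(\sigma+k^{-r}).$$

*In particular, the error $C(\sigma+n^{-r})$ is attainable, and $C\{\sigma+(\log n)^{-r}\}$ is attainable in polynomial time.*

**Remark 3.1.** If $\tau\le\delta$, the term $\sigma$ cannot be removed. Take $Z$ uniform on $[-1,1]$ and independent of $\mathbf X$, with $\eta_j=0$. The models with $\beta=0$ and $\beta=\alpha\sigma$ are within total variation $\alpha$, so one law $Q$ is compatible with both. Thus the minimax error has order $\sigma$ whenever $\sigma\ge n^{-r}$.

With fewer than three components, polynomial time allows more.

**Theorem 3.2.** *Assume C1–C4. There are polynomial-time estimators for which, with probability tending to one, $|\hat\beta-\beta|+D(\hat f)$ is at most*

*(a) $C(\sigma+n^{-r})$, if $p=1$;*

*(b) $C\{\sigma+(\log n)^{-A}\}$ with $A=\min(r,1)(1-\delta)/(300\,\alpha^{1/3})$, if $p=2$.*

The exponent $A$ tends to infinity as $\alpha\to0$. The next section shows that this cannot happen for $p\ge3$.

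## 4 Limits of polynomial-time estimators

We use the following hypotheses.

**H1** $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that is, 3SAT has no randomized polynomial-time algorithm.

**H2** No randomized algorithm decides 3SAT formulas with $s$ clauses in time $2^{o(s)}$.

**H3** The Unique Games Conjecture of Khot (2002) holds.

H2 is the randomized exponential time hypothesis, in the form given by the sparsification lemma of Impagliazzo *et al.* (2001). A proof of H3 has been announced (OpenAI, 2026), but we keep it as a hypothesis.

We first consider noiseless data with no limit on the sample size. A *procedure* receives an accuracy $t$, a negative power of two, and may draw as many observations from $Q$ as it wishes. It *estimates the slope* if, for all small $t$ and all $(P,Q)\in\mathcal M(0)$, it returns $\hat\beta$ with $|\hat\beta-\beta|\le t$ with probability at least $2/3$. It *estimates the fit* if it returns $\hat f$ with $D(\hat f)\le t$ in the same sense. Its *cost* is its running time as a function of $t$.

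Theorem 3.1 gives a procedure that does both at cost $\exp\{O(t^{-1/r})\}$, using $O(t^{-1/r})$ observations.

**Theorem 4.1.** *Let $p\ge3$ and $\delta>4\tau$, and let $\alpha>0$ be arbitrary subject to C4. Fix $\gamma>0$.*

*(a) Under H1, no procedure of cost $t^{-O(1)}$ estimates the slope or the fit.*

*(b) Under H2, no procedure of cost $\exp\{O(t^{-1/(r+\gamma)})\}$ estimates the fit.*

*(c) Under H2, no procedure of that cost estimates the slope, provided $p\ge4$ or $\delta>1/2+2\tau$. In the remaining case, the same holds with $2r+\gamma$ in place of $r+\gamma$.*

**Theorem 4.2.** *Let $p=2$ and assume H1 and H3. There is $\tau_0=\tau_0(\alpha,\delta)>0$ such that, if $\tau\le\tau_0$, no procedure of cost $t^{-O(1)}$ estimates the slope or the fit.*

Now let $\sigma_n\in[0,1]$ be any sequence computable in time $n^{O(1)}$. An estimator *attains* $t_n$ if, for all large $n$, its error is at most $t_n$ with probability at least $3/4$ throughout $\mathcal M(\sigma_n)$.

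**Corollary 4.3.** *Fix $\gamma>0$.*

*(a) Under the assumptions of Theorem 4.1(a) or of Theorem 4.2, no polynomial-time estimator of the slope or the fit attains $n^{-\gamma}$.*

*(b) Let $p\ge3$ and $\delta>4\tau$, and assume H2. No polynomial-time estimator of the fit attains $(\log n)^{-r-\gamma}$. The same is true of the slope if $p\ge4$ or $\delta>1/2+2\tau$. In the remaining case, no such estimator of the slope attains $(\log n)^{-2r-\gamma}$.*

For example, take $p=4$, $r=2$, $\sigma_n=1/n$ and $\delta>4\tau$. The minimax error for $\beta$ has order $1/n$. Under H2, the best power of $\log n$ available in polynomial time is $(\log n)^{-2}$.

**Remark 4.1.** In the laws used to prove these results, only the responses are contaminated. Each $X_j$ is exactly uniform, and the joint density of $\mathbf X$ is bounded below by a positive constant. That density is not uniformly bounded above, and the $X_j$ are strongly dependent.

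The idea behind the bounds for the slope is as follows. Take two formulas, exactly one of which is satisfiable, and encode them as variables $c_0$ and $c_1$. The satisfiable formula makes its variable additive in $\mathbf X$, apart from a few outliers. The other variable is far from every additive function. Put $Y=c_0$ and $Z=c_0-c_1$. Then $Z$ satisfies C3 in both cases, and the slope is 0 or 1 according to which formula is satisfiable.

### 4.1 Independent covariates

In that construction the slope is identified through additivity. If C3 holds with $\sum_jg_j(X_j)$ replaced by any measurable $g(\mathbf X)$, additivity can be ignored. The proof of Theorem 3.2(a), applied to $k^p\asymp n$ cubes, then gives slope error $O(\sigma+n^{-r/p})$ in polynomial time. This rate suffers from the curse of dimensionality.

Under heavy contamination, some loss is unavoidable even for independent covariates. Here we need an average-case hypothesis. Draw $s_j(u)$, for $j\le3$ and $u\le k$, independently and uniformly from $\{0,\dots,q-1\}$. A *planted sample* consists of a uniform $(u_1,u_2,u_3)\in\{1,\dots,k\}^3$ and $y=\sum_js_j(u_j)\bmod q$, where $y$ is replaced by a uniform value with probability $a$. In a *null sample*, $y$ is always uniform and independent of the rest.

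**H4** For every prime $q$ and all $a,\gamma>0$, no polynomial-time test distinguishes $\lfloor k^{3/2-\gamma}\rfloor$ planted samples from as many null samples with advantage bounded away from zero.

This is the version modulo $q$ of the usual assumption on sparse noisy parities; see Alekhnovich (2003), and Kothari *et al.* (2017) for evidence.

**Proposition 4.4.** *Let $p=3$, $\alpha>1/3$ and $\delta>2\tau$, and assume H4. For $\gamma>0$, no polynomial-time estimator of the slope attains $n^{-2r/3-\gamma}$ over $\mathcal M(0)$. This remains true when $\mathbf X$ is uniform on $[0,1]^3$ and $Z$ is independent of $\mathbf X$ and uniform on a suitable fixed grid.*

## 5 Final comments

For $p\ge3$, under the assumptions of Theorem 4.1(b), any method that matches the accuracy $k^{-r}$ of the spline $MM$-estimator needs time $\exp(k^{1-o(1)})$. A faster algorithm with such a guarantee must restrict the design or the outliers.

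The gap concerns high signal-to-noise ratios. If $\sigma\ge(\log n)^{-r}$, subsampling already has the minimax order. Our results therefore do not conflict with asymptotics at a fixed uncontaminated model.

Three questions remain open: the exact exponent for the slope when $p=3$ and $\delta\le1/2+2\tau$, the exact rate for $p=2$, and the exact polynomial-time rate for independent covariates.

## A Appendix

Auxiliary notation is local to each subsection.

### A.1 Proofs of Theorems 3.1 and 3.2(a)

For $\kappa>0$, choose $z_\kappa$ with $\Pr(|\varepsilon|>z_\kappa)\le\kappa$. Let $Q_n$ be the empirical law.

**Lemma A.1.** *(i) If a fit satisfies $Q(|Y-f|>t)<1-\delta-\alpha-\kappa$, then $D(f)\le t+\sigma z_\kappa$.*

*(ii) For any law $Q$ and $n\ge C_\kappa k$, with probability at least $1-e^{-\kappa^2n/2}$,*

$$\sup_{f\in\mathcal F_k,\ t\ge0}\big|Q_n(|Y-f|>t)-Q(|Y-f|>t)\big|\le\kappa.\tag{A.1}$$

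*Proof.* (i) By C4, the event $\{|Y-f|\le t,\ |\varepsilon|\le z_\kappa\}$ has probability greater than $\delta$ under the model. On it, $|f-m|\le t+\sigma z_\kappa$.

(ii) Each set $\{|y-f|>t\}$ is a union of two positivity sets of functions from a linear space of dimension $O(k)$. The class thus has VC dimension $O(k)$, and the supremum has expectation $O(\sqrt{k/n})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). The bounded differences inequality completes the proof. ∎

**Proof of Theorem 3.1.** Choose $\kappa>0$ with

$$\alpha+5\kappa\le\nu,\qquad \nu+3\kappa<1-\alpha-\delta,\qquad\alpha+2\kappa\le1/2,$$

and condition on a sample satisfying (A.1). There is $f^*\in\mathcal S_k$ with $|f^*-m|\le Ck^{-r}$ (Schumaker, 1981, Chapter 6). Put $t_*=\sigma z_\kappa+Ck^{-r}$. The set $G=\{i:|r_i(f^*)|\le t_*\}$ has at least $(1-\alpha-2\kappa)n\ge n/2$ elements.

A subsample lies in $G$ with probability at least $2^{-C_1k}$, and is then an i.i.d. sample from the uniform law on $G$. Its least squares fit $f$ has mean squared residual at most $t_*^2$ on the subsample. Hence at most a fraction $\kappa$ of those residuals exceed $t_*/\sqrt\kappa$ in absolute value.

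Apply Lemma A.1(ii) to the uniform law on $G$. For large $C_1$, with conditional probability at least $1/2$, the corresponding fraction in $G$ is at most $2\kappa$. In that case

$$Q_n(|Y-f|>t_*/\sqrt\kappa)\le\alpha+4\kappa .$$

Since $\rho_0\le1$ everywhere and $\rho_0\le\kappa$ near zero, this gives $s_n(f)\le Ct_*$. Some subsample succeeds with probability at least $1-e^{-n}$, and then $\hat\sigma\le Ct_*$.

Step 3 and $\rho_1\le\rho_0$ give $n^{-1}\sum_i\rho_1(r_i(\hat f)/\hat\sigma)\le\nu$. Let $L$ satisfy $\rho_1(L)=1$. Then $Q(|Y-\hat f|>L\hat\sigma)\le\nu+\kappa$, so Lemma A.1(i) and (2) give the bound. Each subsample is processed in polynomial time. ∎

**Proof of Theorem 3.2(a).** Choose $\kappa$ with $2\alpha+\delta+4\kappa<1$, and let $k=\lfloor cn\rfloor$. Let $b$ range over the multiples of $k^{-\ell}$ in $[-1,1]$. Let $t$ range over the powers of two between $k^{-r}$ and a large constant.

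For each $(b,t)$, minimize $Q_n(|Y-bZ-g(X_1)|>t)$ over piecewise polynomials $g$. The problem separates over the $k$ intervals. On each interval it is solved by inspecting the faces of an arrangement of at most $2n$ hyperplanes in $\mathbb R^\ell$, which takes polynomial time.

Return a fit for the smallest $t$ at which some minimum is at most $\alpha+2\kappa$. On (A.1), approximating $\beta$ and $\eta_1$ shows that this $t$ is at most $C(\sigma+k^{-r})$. The returned fit has $Q(|Y-\hat f|>t)\le\alpha+3\kappa$. Lemma A.1(i) and (2) apply. ∎

### A.2 Proof of Theorem 3.2(b)

With two components, an observation is an edge joining an interval of the first axis to an interval of the second. The next lemma combines the graph decomposition of Arora *et al.* (2015) with eigenspace enumeration (Kolla, 2011). We use the heat kernel form of the decomposition, as in O'Donnell and Witmer (2012), and the complex matrices of angular synchronization (Singer, 2011). Random frequencies allow real values and approximate equations.

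**Lemma A.2.** *Fix $\theta,\zeta\in(0,1)$, and put $a=(\theta\zeta)^3/1280$ and $L=1+4\pi/\sqrt a$. We are given a loopless multigraph with $N$ oriented edges, numbers $y_e$, a tolerance $t>0$, and a set $\mathcal T\subset\mathbb R$ with $|\mathcal T|\le N$. Suppose that some $x^*$ with values in $\mathcal T$ satisfies $|x_u^*-x_v^*-y_e|\le t$ on all but $aN$ edges $e=(u,v)$.*

*For large $N$, an algorithm with running time $\exp\{O(N^{3\theta})\}$, times a polynomial in the input length, finds with probability at least $1-1/N$ an $x$ satisfying $|x_u-x_v-y_e|\le Lt$ on all but $4\zeta N$ edges.*

*Proof.* Discard isolated vertices. Let $d_u\ge1$ be the degrees, and put

$$\operatorname{vol}(A)=\sum_{u\in A}d_u,\qquad W=2N,\qquad\mu=(\theta\zeta/8)^2,\qquad s=\mu^{-1}\log W .$$

For functions on a vertex set $A$, use the norm $\|f\|^2=\sum_{u\in A}d_u|f(u)|^2$. Let $\mathcal L_{A,\xi}$ be the self-adjoint operator with quadratic form

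$$\mathcal E_{A,\xi}(f)=\sum_{e=(u,v)\subset A}|f(u)-e^{i\xi y_e}f(v)|^2 .$$

We omit $\xi$ when it is zero. The matrix $I-\mathcal L_A$ has nonnegative entries, which dominate those of $I-\mathcal L_{A,\xi}$ in modulus. Expanding the exponential therefore gives

$$\operatorname{tr}e^{-s\mathcal L_{A,\xi}}\le\operatorname{tr}e^{-s\mathcal L_A}.\tag{A.2}$$

*Step 1: splitting the graph.* Suppose that $\operatorname{tr}e^{-s\mathcal L_A}>W^\theta$. Put $h_u=e^{-s\mathcal L_A/2}(\mathbf 1_u/d_u)$. These functions are nonnegative and satisfy $\sum_vd_vh_u(v)=1$. The trace equals $\sum_ud_u\|h_u\|^2$, so some $h=h_u$ has $\|h\|^2\ge W^\theta/\operatorname{vol}(A)$.

The function $\psi(w)=\log\|e^{-w\mathcal L_A/2}(\mathbf 1_u/d_u)\|^2$ is convex, with $\psi(0)\le0$ and $\psi(s)\ge-\log W$. Thus

$$\mathcal E_A(h)/\|h\|^2=-\psi'(s)\le\mu .$$

Let $f=(h-\|h\|^2/4)_+$. Then $\|f\|^2\ge\|h\|^2/2$, and so $\mathcal E_A(f)\le2\mu\|f\|^2$. For large $N$, the support of $f$ has volume at most $4/\|h\|^2\le W^{-\theta/2}\operatorname{vol}(A)$. By the Cauchy–Schwarz inequality,

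$$\sum_{e=(u,v)\subset A}|f(u)^2-f(v)^2|\le2\sqrt\mu\,\|f\|^2 .$$

Integrating over levels, some nonempty level set $S=\{f^2>w\}$ is joined to $A\setminus S$ by at most $2\sqrt\mu\operatorname{vol}(S)$ edges. Replace $A$ by $S$ and $A\setminus S$.

Start from the whole vertex set and repeat until every piece has trace at most $W^\theta$. Whenever a vertex falls in $S$, the volume of its piece shrinks by a factor of at least $W^{\theta/2}$. This happens at most $2/\theta$ times. Hence at most $4\sqrt\mu\,W/\theta=\zeta N$ edges are cut.

For a final piece $A$, let $E_{A,\xi}$ be the span of the eigenvectors of $\mathcal L_{A,\xi}$ with eigenvalue at most $\theta\mu$. Each such eigenvalue contributes at least $W^{-\theta}$ to the trace. By (A.2), $\dim E_{A,\xi}\le W^{2\theta}$.

*Step 2: choosing frequencies.* Put $\Delta=2\pi t/\sqrt a$ and $M=\lceil96\log N\rceil$. Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[0,2\pi/\Delta]$. If $|x-x'|\ge\Delta$, then $\mathbb E|e^{i\xi_1x}-e^{i\xi_1x'}|^2\ge2-1/\pi>3/2$. By Hoeffding's inequality, with probability at least $1-1/N$,

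$$\frac1M\sum_{j=1}^M|e^{i\xi_jx}-e^{i\xi_jx'}|^2\ge1\quad\text{for all }x,x'\in\mathcal T\text{ with }|x-x'|\ge\Delta.\tag{A.3}$$

*Step 3: enumeration.* In each $E_{A,\xi_j}$, take a grid that approximates every vector of squared norm at most $\operatorname{vol}(A)$ to within squared distance $\zeta\operatorname{vol}(A)/8$. For each piece, list all tuples $(g_1,\dots,g_M)$ of grid points. There are $\exp\{O(W^{2\theta}\log^2W)\}$ of them.

Given a tuple, let $x_u\in\mathcal T$ minimize $\sum_j|e^{i\xi_jx_u}-g_j(u)|^2$. On each piece, keep the assignment with the fewest internal edges whose residual exceeds $t+2\Delta=Lt$.

To see that a good tuple exists, put $f_j(u)=e^{i\xi_jx_u^*}$. Then

$$\sum_A\mathcal E_{A,\xi_j}(f_j)\le4aN+\xi_j^2t^2N\le5aN .$$

Project $f_j$ onto the spaces $E_{A,\xi_j}$ and round to the grids. This gives $g_j$ with

$$\sum_A\|f_j-g_j\|^2\le\frac{5aN}{\theta\mu}+\frac{\zeta N}4=\frac{\zeta N}2 .$$

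For this tuple, $|x_u-x_u^*|\ge\Delta$ implies $M^{-1}\sum_j|f_j(u)-g_j(u)|^2\ge1/4$, by (A.3) and the triangle inequality. Such vertices therefore have total volume at most $2\zeta N$.

A residual can exceed $Lt$ only on an edge that touches such a vertex, is cut, or is violated by $x^*$. There are at most $(3\zeta+a)N\le4\zeta N$ such edges. The spectral computations need only polynomial precision. ∎

**Proof of Theorem 3.2(b).** Put $\zeta=(1-\delta)/7$, $\theta=(2560\alpha)^{1/3}/\zeta$ and $r'=\min(r,1)$. Then $a=2\alpha$ and $A\le r'/(3\theta)$. If $\theta\ge1$, the claim follows from Theorem 3.1, so assume $\theta<1$.

Let $k=\lfloor(\log n)^{1/(3\theta)}\rfloor$ and $\kappa=\alpha/2$. Use only the first $N=Ck$ observations, with $C$ large enough for Lemma A.1(ii). Divide each axis into $k$ equal intervals. Observation $i$ is an edge from the interval containing $X_{i1}$ to the interval containing $X_{i2}$.

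Let $\mathcal T$ be the set of multiples of $1/k$ in $[-1,1]$. Run Lemma A.2 with $y_i=Y_i-bZ_i$, for every $b\in\mathcal T$ and every power of two $t$ between $1/k$ and a large constant. Each output defines a fit with piecewise constant components. Return one with the smallest $t$ for which at most $4\zeta N$ residuals exceed $Lt$. The total time is polynomial in $n$.

Round $\beta$, and the values of $\eta_1$ and $-\eta_2$ at the midpoints of the intervals, to $\mathcal T$. On (A.1), all but $(\alpha+2\kappa)N=aN$ residuals of the resulting fit are at most $t_*=\sigma z_\kappa+5k^{-r'}$. Hence, with probability tending to one, the selected $t$ is at most $2t_*$. Moreover,

$$Q(|Y-\hat f|>Lt)\le4\zeta+\kappa<1-\delta-\alpha-\kappa,$$

because $2\alpha=a<\zeta$. Lemma A.1(i) and (2) complete the proof. ∎

### A.3 Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

A *label cover instance* is a bipartite graph in which each edge $e=(u,v)$ carries a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,L\}$. A labelling $\operatorname{lab}$ satisfies $e$ if $\pi_e(\operatorname{lab}(v))=\operatorname{lab}(u)$. We use the following theorem of Moshkovitz and Raz (2010).

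*For each $\upsilon>0$, a polynomial-time reduction maps a 3SAT formula with $s$ clauses to a label cover instance of size $s^{1+o(1)}$, with $L$ and $R$ bounded in terms of $\upsilon$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise, none satisfies more than a fraction $\upsilon$ of the edges.*

The next lemma is a variant of the test of Guruswami and Raghavendra (2009). We prove it because we need a bound for approximate equations that does not deteriorate as $a\to0$.

**Lemma A.3.** *Fix a rational $a\in(0,1)$ and an integer $J\ge2$. From a formula $\Phi$ with $s$ clauses one can compute, in polynomial time, the finitely supported law of a vector $(U_1,U_2,U_3,c)$, with $c\in[0,1]$, having these properties.*

*(i) Each $U_j$ takes at most $s^{1+o(1)}$ values. Both $U_2$ and $U_3$ consist of the same vertex $v$ together with an element of a set of constant size.*

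*(ii) If $\Phi$ is satisfiable, then $\Pr(c\ne\sum_js_j(U_j))\le2a$ for some functions $s_j$ bounded by a constant $B=B(a,J)$.*

*(iii) If $\Phi$ is unsatisfiable, then $\Pr(|c-\sum_jg_j(U_j)|\le h)\le4h+8/J$ for all real functions $g_j$ and all $h\ge0$.*

*Proof.* Put

$$\zeta=\frac1{2J},\qquad K=\Big\lceil\frac2a\log\frac1\zeta\Big\rceil,\qquad d=\frac{\zeta}{4\pi JK}.$$

Take a label cover instance with $\upsilon<\zeta^3/(8K^2)$. Then choose integer constants

$$H\ge\max\{J,4/(d\zeta^2)\},\qquad S\ge4\pi HR/\zeta,\qquad T\ge(H+J)/a .$$

Draw, independently and uniformly, an edge $e=(u,v)$, vectors $x\in\{0,\dots,H-1\}^L$ and $y\in\{0,\dots,T-1\}^R$, and $I\in\{0,\dots,J-1\}$. Independently, let each of $\mu_1,\dots,\mu_R$ be zero with probability $1-a$ and uniform on $\{0,\dots,S-1\}$ otherwise. Set

$$w_i=y_i+x_{\pi_e(i)}+I+\mu_i\bmod T,$$

$$U_1=(u,x),\qquad U_2=(v,y),\qquad U_3=(v,w),\qquad c=I/J .$$

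Property (i) is clear. For (ii), take a labelling that satisfies every edge, and put

$$s_1=-x_{\operatorname{lab}(u)}/J,\qquad s_2=-y_{\operatorname{lab}(v)}/J,\qquad s_3=w_{\operatorname{lab}(v)}/J .$$

Their sum is $c$ unless $\mu_{\operatorname{lab}(v)}\ne0$ or that coordinate wraps around modulo $T$. This has probability at most $a+(H+J)/T\le2a$.

For (iii), it suffices to prove that

$$\Pr\Big(I=\sum_jG_j(U_j)\Big)\le2/J\quad\text{for all integer-valued }G_j.\tag{A.4}$$

Indeed, round each $Jg_j$ to a nearest integer $G_j$. On the event in (iii), $I-\sum_jG_j$ takes one of at most $2hJ+4$ integer values, and each value can be absorbed in $G_1$.

*Fourier expansion.* Suppose that (A.4) fails. Write $\chi(t)=e^{2\pi it}$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Expanding the indicator of $I\equiv\sum_jG_j\pmod J$ gives an $l\in\{1,\dots,J-1\}$ with

$$\Big|\mathbb E\,\chi\Big(\frac lJ\Big(\sum_jG_j(U_j)-I\Big)\Big)\Big|\ge2\zeta.\tag{A.5}$$

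For $\xi\in(\mathbb R/\mathbb Z)^L$ and $\omega\in(T^{-1}\mathbb Z/\mathbb Z)^R$, define the uniform averages

$$\begin{aligned}
A_u(\xi)&=\mathbb E_x\,\chi(lG_1(u,x)/J+\xi\cdot x),\\
B_v(\omega)&=\mathbb E_y\,\chi(lG_2(v,y)/J+\omega\cdot y),\\
C_v(\omega)&=\mathbb E_w\,\chi(lG_3(v,w)/J-\omega\cdot w).
\end{aligned}$$

Put $(\pi_e\omega)_j=\sum_{i:\pi_e(i)=j}\omega_i$. By Fourier inversion in $w$, the expectation in (A.5) equals

$$\mathbb E_e\sum_\omega B_v(\omega)C_v(\omega)A_u(\pi_e\omega)\,\Gamma(\omega)\,\Psi\Big(\sum_i\omega_i\Big),$$

where $\Gamma(\omega)=\prod_i\mathbb E\chi(\omega_i\mu_i)$ and $\Psi(t)=\mathbb E\chi(I(t-l/J))$.

Parseval's identity gives $\sum_\omega|B_v(\omega)C_v(\omega)|\le1$. Let each $v$ draw $\omega$ with probability $|B_v(\omega)C_v(\omega)|$, and draw nothing with the remaining probability. The other three factors have modulus at most 1. So, by (A.5), with probability at least $\zeta$ the pair $(e,\omega)$ is *good*, meaning that all three have modulus at least $\zeta$.

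*Structure of a good pair.* Call $i$ *heavy* if $\|\omega_i\|\ge1/S$. The geometric sum bound

$$\Big|\frac1S\sum_{j=0}^{S-1}\chi(jt)\Big|\le\frac1{2S\|t\|}\tag{A.6}$$

shows that a heavy coordinate contributes a factor at most $1-a/2$ to $|\Gamma|$. A good pair thus has at most $K$ heavy coordinates.

Set the other coordinates of $\omega$ to zero, obtaining $\omega^\circ$, and put $\xi=\pi_e\omega^\circ$. This changes the factors $A_u$ and $\Psi$ by at most $2\pi HR/S\le\zeta/2$. Also, $\Psi(0)=0$ and $\Psi$ is $2\pi J$-Lipschitz, so $\|\sum_j\xi_j\|\ge\zeta/(4\pi J)$. Therefore

$$|\operatorname{supp}\xi|\le K,\qquad|A_u(\xi)|\ge\zeta/2,\qquad\|\xi_j\|\ge d\ \text{ for some }j.\tag{A.7}$$

*Decoding.* Fix $u$. Consider $M$ vectors with the first two properties in (A.7), any two of which differ by at least $d$ in some coordinate. By (A.6) with $H$ in place of $S$, the corresponding characters of $x$ have pairwise inner products of modulus at most $1/(2Hd)\le\zeta^2/8$. Sum these characters with suitable phases and apply the Cauchy–Schwarz inequality. This gives

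$$(M\zeta/2)^2\le M+M^2\zeta^2/8,\qquad\text{so}\qquad M\le8/\zeta^2 .$$

Choose a maximal such family, and let $\Lambda_u$ be the union of its supports. Then $|\Lambda_u|\le8K/\zeta^2$.

By maximality, the vector $\xi$ of a good pair differs from some member of the family by less than $d$ in every coordinate. The index $j$ in (A.7) therefore belongs to $\Lambda_u$. It also equals $\pi_e(i)$ for some heavy $i$.

Label $u$ by a uniform element of $\Lambda_u$, and label $v$ by a uniform heavy coordinate of its $\omega$. Use arbitrary labels where these choices are unavailable. The expected fraction of satisfied edges is at least $\zeta^3/(8K^2)>\upsilon$, a contradiction. ∎

We next turn discrete laws into regression models. Let $(U_1,\dots,U_p,Z,W)$ be a random vector with $|Z|\le1$, where each $U_j$ takes at most $N$ values. Fix a rational $\alpha'\in(0,\alpha]$. Partition the $j$th axis into intervals $\mathcal I_{j,u}$ of length $\Pr(U_j=u)$. For $\lambda>0$, define a law $Q_\lambda$ as follows.

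- With probability $\alpha'/3$, draw $(Z,\mathbf X)$ uniformly from $[-1,1]\times[0,1]^p$ and set $Y=0$.
- Otherwise, draw $(U,Z,W)$ and independent uniform variables $V_1,\dots,V_p$ on $[0,1]$. Place $X_j$ at relative position $V_j$ in $\mathcal I_{j,U_j}$, and set $Y=\lambda W$.

Each $X_j$ is uniform, and the density of $\mathbf X$ is at least $\alpha'/3$.

**Lemma A.4.** *Let $\tau\le\delta$ and $B\ge1$. There is a power of two $\lambda\asymp B^{-1}N^{-r}$, depending only on $B$, $N$ and the fixed parameters, with the following property. Suppose that*

*(i) $\Pr(W\ne bZ+\sum_js_j(U_j))\le\alpha'/3$ for some $b\in\{0,1\}$ and some $s_j$ with $|s_j|\le B$;*

*(ii) $\Pr(|Z-\sum_jg_j(U_j)|\le\tau)\le\delta$ for all $g_j$.*

*Then $(P,Q_\lambda)\in\mathcal M(0)$ for some $P$ with slope $\lambda b$ and the same covariate law as $Q_\lambda$.*

*Proof.* Let $h_j$ equal $s_j(u)$ on $\mathcal I_{j,u}$ and zero outside $[0,1]$. Let $\eta_j$ be the convolution of $\lambda h_j$ with a fixed smooth density rescaled to $[-w,w]$, where $w=\alpha'/(6pN)$. Its $i$th derivative is $O(\lambda Bw^{-i})$. By interpolation, $\eta_j\in\mathcal H_r$ for a suitable $\lambda\asymp w^r/B$ with $\lambda\le1$. Also, $\eta_j=\lambda h_j$ on $[0,1]$ outside a set of measure at most $2Nw$.

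Define $P$ by keeping the covariates and using the response $\lambda bZ+\sum_j\eta_j(X_j)$. The two responses differ with probability at most $\alpha'/3+\alpha'/3+2pNw=\alpha'$.

It remains to check C3. In the first branch, the probability in C3 is at most $\tau\le\delta$. In the second, condition on $V_1,\dots,V_p$. Each $g_j(X_j)$ is then a function of $U_j$, and (ii) applies. ∎

In the reductions below, a procedure is stopped when its time bound is reached. The digits it reads can be simulated with polynomial overhead and total variation error below $1/100$. If $p$ exceeds the number of variables constructed, the remaining $U_j$ are constant.

**Proof of Theorem 4.1(b).** Take $\alpha'\le\min(\alpha,\delta/4)$. Apply Lemma A.3 to $\Phi$ with $a=\alpha'/6$ and $J\ge64/\delta$. Let $W=c$, and let $Z$ be uniform on $[-1,1]$ and independent of $(U,c)$. Form $Q_\lambda$ with $s\le N=s^{1+o(1)}$. Put $t_0=\lambda\delta/32$, and run the procedure with an accuracy $t\in[t_0/4,t_0/2]$.

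If $\Phi$ is satisfiable, Lemma A.4 applies with $b=0$. With probability at least $2/3$, the output then satisfies

$$Q_\lambda(|Y-\hat f|\le t_0)>\delta-\alpha'\ge3\delta/4 .$$

If $\Phi$ is unsatisfiable, condition on $Z$ and the $V_j$, and use Lemma A.3(iii). Every fit then satisfies

$$Q_\lambda(|Y-f|\le t_0)\le\alpha'/3+\delta/8+8/J\le\delta/3 .$$

A constant number of fresh observations distinguishes the two cases. Since $t\asymp N^{-r}$, the total time is $\exp\{O(N^{r/(r+\gamma)})\}=2^{o(s)}$. This contradicts H2. ∎

**Proof of Theorem 4.1(a) and (c).** Let $\Phi_0$ and $\Phi_1$ have at most $s$ clauses. Suppose that exactly one of them, $\Phi_b$, is satisfiable. Apply Lemma A.3 to each, with $a=\alpha'/6$ and $J$ large, obtaining $(U^0,c_0)$ and $(U^1,c_1)$. We combine these vectors in one of three ways, none of which depends on $b$, and always set

$$W=c_0,\qquad Z=c_0-c_1 .$$

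Thus $W-bZ=c_b$. Condition (i) of Lemma A.4 will follow from Lemma A.3(ii), so the point to check is condition (ii).

*First construction, for $p\ge3$.* Draw the two vectors independently and let $U_j=(U_j^0,U_j^1)$. Then $N\le s^{2+o(1)}$. Condition on the vector of the satisfiable formula. Lemma A.3(iii) for the other formula bounds the probability in (ii) by $4\tau+8/J$. This is at most $\delta$ for large $J$.

*Second construction, for $p\ge4$.* Let $v_0$ and $v_1$ be the vertices in Lemma A.3(i). Couple them through their quantile functions, using one uniform variable. The number of possible pairs is then at most the sum of the two numbers of vertices. Given $(v_0,v_1)$, draw the two vectors independently from their laws given $v_0$ and $v_1$, respectively. Put

$$U_1=U_1^0,\qquad U_2=(U_2^0,U_2^1),\qquad U_3=(U_3^0,U_3^1),\qquad U_4=U_1^1 .$$

Now $N\le s^{1+o(1)}$. By symmetry, suppose that $\Phi_0$ is the unsatisfiable formula. Given $v_0$, the two vectors are independent. We may therefore draw in advance one copy of the second vector for each possible value of $v_0$, and condition on all these copies.

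The second vector is then a fixed function of $v_0$, which is recorded in both $U_2^0$ and $U_3^0$. Hence $c_1+\sum_{j=1}^4g_j(U_j)$ has the form $\sum_{j=1}^3\tilde g_j(U_j^0)$. The bound $4\tau+8/J$ holds again.

*Third construction, for $p\ge3$ and $\delta>1/2+2\tau$.* Draw $i$ uniformly from $\{0,1\}$. Draw only $(U^i,c_i)$, and set $c_{1-i}=0$ and $U_j=(i,U_j^i)$. Again $N\le s^{1+o(1)}$. For condition (i), extend the $s_j$ by zero on the part with $i\ne b$. The probability in (ii) is at most $1/2+2\tau+4/J$, which is at most $\delta$ for large $J$.

In each case, Lemma A.4 gives a model with slope $\lambda b$. We may assume $N\ge s$. A procedure for the slope, run with $t=\lambda/4$, therefore finds $b$. A majority vote over $O(\log s)$ runs reduces the error probability to $1/(30s)$.

Such a selector decides 3SAT, by the self-reduction argument of Even *et al.* (1984). Given $\Phi$, fix its variables one at a time, each time applying the selector to the two restrictions. If both are satisfiable, either answer preserves satisfiability. If exactly one is, the selector finds it with the stated probability. There are at most $3s$ variables. So a satisfiable $\Phi$ yields a satisfying assignment with probability at least $9/10$, and the assignment can be checked.

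We have $t\asymp N^{-r}$. A polynomial cost in the first construction contradicts H1. Together with (2), this proves (a).

A cost $\exp\{O(t^{-1/(r+\gamma)})\}$ in the second or third construction gives total time $2^{o(s)}$. So does a cost $\exp\{O(t^{-1/(2r+\gamma)})\}$ in the first. Both contradict H2, which proves (c). ∎

**Proof of Theorem 4.2.** We use the following consequence of H3, due to O'Donnell *et al.* (2011).

*For all $a,\upsilon>0$ there is an integer $q$ with this property. Given weighted equations $x_u-x_v=d$, with $u\ne v$ and integers $|d|\le q$, it is NP-hard to distinguish whether some integer assignment satisfies weight at least $1-a$, or every integer assignment satisfies weight at most $\upsilon$.*

Take $a=\alpha'/3$, $\upsilon=\delta/6$ and $\tau_0=\min\{\delta,1/(8q)\}$. Draw an equation, and put $U_1=u$, $U_2=v$ and $c=(d+q)/(2q)$.

In the first case, subtract a constant from the assignment on each connected component of the satisfied equations. This makes it polynomially bounded. Hence $c=s_1(U_1)+s_2(U_2)$ with probability at least $1-a$, with $|s_j|\le B=s^{O(1)}$.

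In the second case, we claim that $\Pr(|c-g_1(U_1)-g_2(U_2)|\le\tau_0)\le\delta$ for all $g_1,g_2$. Otherwise, rescaling gives real functions with $|d-G_1(u)+G_2(v)|\le1/4$ on weight greater than $\delta$. Draw $V$ uniformly from $[0,1]$. Independently for each variable $u$, let $x_u$ be $\lfloor G_1(u)+V\rfloor$ or $\lfloor G_2(u)+V\rfloor$ with equal probability. Each of those equations then holds with probability at least $\frac14\cdot\frac34$. This is impossible, since $3\delta/16>\upsilon$.

Now apply the first construction and the self-reduction from the previous proof, with two variables $U_j$. The numbers $N$, $B$ and $1/\lambda$ are polynomial in $s$, so a polynomial cost contradicts H1. The claim for the fit follows from (2). ∎

**Proof of Corollary 4.3.** Suppose that a polynomial-time estimator attains $t_n$. Given $t$, choose the smallest power of two $n$ with $t_n\le t$. Draw $n$ observations and add independent $N(0,\sigma_n^2)$ noise to the responses. This maps $\mathcal M(0)$ into $\mathcal M(\sigma_n)$ without changing $m$ or the covariate law.

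Applying the estimator gives a procedure of cost $n^{O(1)}$. For $t_n=n^{-\gamma}$, this cost is $t^{-O(1)}$. For $t_n=(\log n)^{-A}$, it is $\exp\{O(t^{-1/A})\}$. Theorems 4.1 and 4.2 give the conclusions. ∎

### A.4 Proof of Proposition 4.4

Choose $J$ with $2\tau+1/J\le\delta$. Take $n=\lfloor k^{3/2-\gamma'}\rfloor$, where $\gamma'>0$ is so small that $n^{-2r/3-\gamma}=o(k^{-r})$. Draw one uniform bit $b$.

Transform each sample $(u_1,u_2,u_3,y)$ as follows. Draw $X_j$ uniformly from the $u_j$th of $k$ equal intervals. Draw $Z$ independently and uniformly from $\{0,1/J,\dots,(J-1)/J\}$, so that C3 holds. Let $W$ be the integer in $[q,2q)$ congruent to $y+bJZ$ modulo $q$, and put $Y=\lambda W$.

For planted samples, $W=bJZ+\sum_js_j(u_j)$ whenever $y$ was not replaced and $q\le\sum_js_j(u_j)\le2q-J$. A sum of three independent uniform variables on $[0,1]$ lies in $[1,2]$ with probability $2/3$. By the law of large numbers for the $s_j(u)$, the failure probability given the $s_j$ is thus at most

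$$1/3+a+O(J/q)+o_P(1).$$

Choose $a$ small and $q$ large, so that the limit is below $\alpha$. Smooth the step functions as in Lemma A.4, with $w$ a small multiple of $1/k$. With probability tending to one, this gives a member of $\mathcal M(0)$ with slope $\lambda Jb$, where $\lambda\asymp k^{-r}$. An estimator attaining $n^{-2r/3-\gamma}$ then recovers $b$ with probability at least $3/4-o(1)$.

For null samples, the transformed data are independent of $b$, so any guess is correct with probability $1/2$. Checking whether the guess equals $b$ gives a test that contradicts H4. ∎
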